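# WHY DOES ROBUST SELECTION CONSTRAIN THE ALTERNATIVES? A PROOF BY EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice that is nearly optimal for every vector consistent with the measurements also restricts the qualities of the rejected candidates. Anonymous (2027) determined this restriction exactly for qualities given by the squared positive part of a cosine. For tolerance $0<\varepsilon\le 1/2$ and selected quality $\theta$, the worst-case diameter is $\theta+\varepsilon$ up to $\theta=\varepsilon/(1+2\varepsilon)$, and $2\sqrt{\varepsilon(1+\varepsilon)\theta(1-\theta)}$ thereafter. We give a short proof of the full theorem. Given two compatible vectors, we extend the segment between them and apply the selection guarantee at one point. The triangle inequality and a difference-of-squares identity then bound the gap in quality by $(1+\varepsilon)\theta/t+\varepsilon(1-\theta)t$ for every $t\ge1$. Both branches follow by choosing $t$. The argument needs no characterization of valid histories, eigenvalue calculation, or maximization over candidates.

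## 1 Introduction

An auditor who certifies a choice makes a promise about every gradient that the measurements have not excluded. If two such gradients disagree sharply about a rejected candidate, the promise is in danger. The line through them is also consistent with the measurements, and farther along that line the rejected candidate may overtake the chosen one.

This observation is enough to prove the main theorem of *What Does Robust Selection Reveal About the Alternatives?* (Anonymous, 2027, Theorem 3). That paper scores a unit direction $u$ against an unknown nonzero gradient $g$ by

$$\kappa(u;g)=\frac{[\langle g,u\rangle]_+^2}{\|g\|^2},\qquad [a]_+=\max\{a,0\}. \tag{1}$$

Its theorem gives the largest possible range of an alternative's quality when the choice is certified and its own quality is known.

The original proof first characterizes the histories that certify a choice. It then computes the range of an alternative and maximizes that range over the admissible parameters. Our proof omits all three steps and uses the certificate at a single test vector. The distance to that vector is a free parameter $t\ge1$, and the two branches of the theorem correspond to a boundary minimum and an interior minimum in $t$.

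The contribution is this proof of the upper bound. For the matching lower bound we use the original extremal example and verify it directly. Appendix A contains both arguments in full, including the endpoint cases, and relies on no external result.

## 2 Model: A Certified Choice and Its Compatible Gradients

We adopt the model and terminology of Anonymous (2027). The candidates are unit vectors $u_1,\dots,u_K\in\mathbb R^d$, with qualities $\kappa_j(g)=\kappa(u_j;g)$. A history $H$ records finitely many query directions, possibly chosen adaptively and at random, together with their exact inner products with the unknown gradient. These responses determine the projection $p$ of the gradient onto the span $W$ of the queries. The *compatible fiber* is

$$\mathcal F_H=(p+W^\perp)\setminus\{0\}.$$

**Definition 1** (Robust selection)**.** A history *certifies* $k$ to tolerance $\varepsilon\ge0$ if $\kappa_j(g)\le\kappa_k(g)+\varepsilon$ for all $j$ and all $g\in\mathcal F_H$. Equivalently,

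$$[\langle g,u_j\rangle]_+^2\le[\langle g,u_k\rangle]_+^2+\varepsilon\|g\|^2 \tag{2}$$

for all such $j$ and $g$. The history is *anchored* if $u_k\in W$.

A selector is *globally valid* if, on every nonzero input, it stops at a history that certifies its output.

**The quantity to be determined.** Revealing the selected quality $\theta$ after selection leaves the *slice*

$$\mathcal F_{H,\theta}=\{g\in\mathcal F_H:\kappa_k(g)=\theta\}.$$

Let $D_*(\varepsilon,\theta)$ be the supremum of $\kappa_j(g)-\kappa_j(g')$ over all dimensions, finite candidate sets, anchored histories certifying $k$ to tolerance $\varepsilon$, indices $j\ne k$, and pairs $g,g'\in\mathcal F_{H,\theta}$. This is the worst-case diameter of an alternative's quality on a nonempty slice.

## 3 The Exact Law from One Test Vector

**Theorem 2** (Sharp conditional precision; Anonymous, 2027)**.** *Let $0<\varepsilon\le1/2$ and $0\le\theta\le1$, and put $\tau_\varepsilon=\varepsilon/(1+2\varepsilon)$. Then*

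$$D_*(\varepsilon,\theta)=F_\varepsilon(\theta):=\begin{cases}\theta+\varepsilon,&0\le\theta\le\tau_\varepsilon,\\[2pt] 2\sqrt{\varepsilon(1+\varepsilon)\theta(1-\theta)},&\tau_\varepsilon\le\theta\le1.\end{cases} \tag{3}$$

*The supremum is attained with two candidates in $\mathbb R^3$, at a history where a globally valid selector stops after two queries. Moreover, $D_*(0,\theta)=0$.*

All the upper bounds come from one inequality.

**Proposition 3** (Extrapolation bound)**.** *Suppose an anchored history certifies $k$ to tolerance $\varepsilon\ge0$, and let $g,g'\in\mathcal F_{H,\theta}$. For every $j$ and every $t\ge1$,*

$$\kappa_j(g)-\kappa_j(g')\le\frac{(1+\varepsilon)\theta}{t}+\varepsilon(1-\theta)\,t. \tag{4}$$

**Proof idea.** When $\theta>0$, the two gradients have the same norm, which we scale to one. Start at their midpoint and travel $t$ times the distance to $g$:

$$g_t=\frac{g+g'}2+t\,\frac{g-g'}2 .$$

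This vector is still compatible. Its component along $u_k$ is still $\sqrt\theta$, and its perpendicular component has length at most $t\sqrt{1-\theta}$. The alternative's numerator at $g_t$ is at least $t$ times the original gap in quality. Thus (2) gives

$$t\bigl(\kappa_j(g)-\kappa_j(g')\bigr)\le[\langle g_t,u_j\rangle]_+^2\le\theta+\varepsilon\bigl(\theta+t^2(1-\theta)\bigr),$$

which is (4). Appendix A.1 checks each step.

**Why there are two branches.** For $\varepsilon>0$ and $0<\theta<1$, the two terms in (4) balance at

$$t_*=\sqrt{\frac{(1+\varepsilon)\theta}{\varepsilon(1-\theta)}}. \tag{5}$$

This number exceeds one exactly when $\theta>\tau_\varepsilon$. Below the threshold, the best admissible choice is $t=1$, which tests $g$ itself and gives $\theta+\varepsilon$. Above the threshold, it pays to move beyond $g$, and the balanced terms sum to the square-root branch.

## 4 A Bounded Certificate Is Enough

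Definition 1 concerns gradients of arbitrarily large norm. Because the proof names the one gradient it tests, it also works under a weaker hypothesis.

**Corollary 4** (Bounded robustness)**.** *Let $0<\varepsilon\le1/2$ and $0<\theta\le1$. Consider a nonempty slice $\mathcal F_{H,\theta}$ of an anchored history, and let $N$ be the common norm of its elements. Suppose (2) holds for all $j$ and all $g\in\mathcal F_H$ with*

$$\|g\|^2\le N^2\max\{1,\theta/\tau_\varepsilon\}.$$

*Then every candidate's quality has diameter at most $F_\varepsilon(\theta)$ on the slice.*

The hypothesis is strictly weaker than robust selection. Take the candidates $e_1,e_2$ in $\mathbb R^2$, select $e_1$, and let $W=\operatorname{span}(e_1)$, $p=e_1$, and $\varepsilon=\theta=1/2$. The corollary requires (2) only for $\|g\|^2\le4$, where the regret is at most $1-2/\|g\|^2\le1/2$. On the whole fiber, the regret has supremum one.

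## 5 Related Work

**The original precision law.** The model, Theorem 2, and the extremal example are due to Anonymous (2027), whose proof is the only earlier one we know. Its Appendix A.1 derives an exact stopping criterion from a $2\times2$ Rayleigh quotient and a semidefiniteness test, with separate cases for signs and degeneracies. Its Appendix A.2 computes the endpoints of each slice. Its Appendix A.3 solves a piecewise maximization over the candidate's unmeasured mass, followed by a maximization over the gradient's measured energy. Proposition 3 replaces this chain. The immediate bound $\theta+\varepsilon$, our case $t=1$, is already observed there.

Our Appendix A.2 presents the original example in rotated coordinates. We certify it by Cauchy–Schwarz, as that paper does for a different family in its Appendix B.1.

**Regret and partial information.** Certifying a decision by its worst regret over the compatible parameters is the minimax-regret approach to elicitation (Boutilier et al., 2006). Comparing two inputs with identical observations is the standard diameter viewpoint of information-based complexity (Traub et al., 1988). Bennouna et al. (2026, Proposition 2) use such pairs to describe when linear observations suffice for a linear program. Our argument starts from such a pair and adds a third point on its line.

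**Elementary inequalities.** The identity in (7) below is the classical one behind the two-dimensional case of Aczél's reverse Cauchy–Schwarz inequality (Aczél, 1956). Taking a step of free length and balancing terms of sizes $1/t$ and $t$ is familiar from Landau's inequality between derivatives (Landau, 1914). Only their application to robust selection is claimed here.

## 6 Discussion and Conclusion

The proof gives each hypothesis one role. Linear measurements keep the extrapolated vector compatible. Anchoring holds its selected component fixed. Robust selection caps the alternative's quality at that vector. The restriction $\varepsilon\le1/2$ is used only to make the extremal alternative a unit vector.

We have not reproved the finite-interval and continuation theorems of Anonymous (2027). That paper's stopping criterion also remains useful for deciding whether a given history is certified. The sharp precision law, however, follows without it.

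## AI Usage Statement

An AI system developed the argument and wrote this manuscript. The proofs involve no numerical computation and have not been checked in a proof assistant.

## References

J. Aczél. Some general methods in the theory of functional equations in one variable. New applications of functional equations. *Uspekhi Matematicheskikh Nauk*, 11(3):3–68, 1956. In Russian.

Anonymous. What does robust selection reveal about the alternatives? Manuscript under review at ICLR, 2027.

Omar Bennouna, Amine Bennouna, Saurabh Amin, and Asuman Ozdaglar. Data informativeness in linear optimization under uncertainty, 2026. arXiv:2602.15365.

Craig Boutilier, Relu Patrascu, Pascal Poupart, and Dale Schuurmans. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence*, 170:686–713, 2006.

Edmund Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proceedings of the London Mathematical Society* (2), 13:43–49, 1914.

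J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

## A Proofs of the Precision Law

### A.1 The upper bound

**Proof of Proposition 3.** If $\theta=0$, then $\kappa_j(g)-\kappa_j(g')\le\kappa_j(g)\le\varepsilon\le\varepsilon t$. We may therefore assume $\theta>0$. We may also assume $\kappa_j(g)>\kappa_j(g')$, since the right side of (4) is nonnegative.

Anchoring gives $\langle g,u_k\rangle=\langle g',u_k\rangle$. Both selected qualities equal $\theta>0$, so this inner product is positive and $\|g\|=\|g'\|$. Scaling the fiber by a positive constant changes no quality, so take both norms to be one. Then

$$g=\sqrt\theta\,u_k+v,\qquad g'=\sqrt\theta\,u_k+v',\qquad v,v'\perp u_k,\qquad\|v\|=\|v'\|=\sqrt{1-\theta}.$$

Put $\alpha=(t+1)/2$ and $\beta=(t-1)/2\ge0$, so that $\alpha-\beta=1$ and $\alpha+\beta=t$. The vector

$$g_t=\alpha g-\beta g'=\sqrt\theta\,u_k+(\alpha v-\beta v')$$

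is a nonzero affine combination of $g$ and $g'$, and hence lies in $\mathcal F_H$. The triangle inequality gives $\|\alpha v-\beta v'\|\le t\sqrt{1-\theta}$. Applying (2) at $g_t$ yields

$$[\langle g_t,u_j\rangle]_+^2\le\theta+\varepsilon\|g_t\|^2\le(1+\varepsilon)\theta+\varepsilon(1-\theta)t^2. \tag{6}$$

Now let $x=\sqrt{\kappa_j(g)}$ and $y=\sqrt{\kappa_j(g')}$, so that $x>y\ge0$. Then $\langle g,u_j\rangle=x$ and $\langle g',u_j\rangle\le y$. Consequently $\langle g_t,u_j\rangle\ge\alpha x-\beta y>0$, and

$$[\langle g_t,u_j\rangle]_+^2\ge(\alpha x-\beta y)^2=(\alpha^2-\beta^2)(x^2-y^2)+(\beta x-\alpha y)^2\ge t(x^2-y^2). \tag{7}$$

Combining (6) and (7) and dividing by $t$ proves (4). $\square$

**Upper bound in Theorem 2.** If $\varepsilon=0$ or $\theta=1$, let $t\to\infty$ in (4) to obtain zero. Otherwise, take $t=1$ when $\theta\le\tau_\varepsilon$, and take $t=t_*>1$ from (5) when $\theta>\tau_\varepsilon$. In both cases the right side of (4) equals $F_\varepsilon(\theta)$. $\square$

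### A.2 A history attaining the bound

**The candidates.** Let $0<\varepsilon\le1/2$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Set

$$r=\min\Bigl\{1-\theta,\frac{\theta+\varepsilon}{2\varepsilon}\Bigr\},\qquad p=\sqrt\theta\,e_1+\sqrt{1-\theta-r}\,e_2,\qquad a=\sqrt{\frac{\theta+\varepsilon\|p\|^2}2},\qquad b=\sqrt{\frac\varepsilon2}.$$

We have $r<1$, including at $\theta=0$, where $r=1/2$. Thus $\|p\|^2=1-r$ is positive and at least $\theta$, which gives

$$\frac{a^2}{\|p\|^2}+b^2\le\frac12+\varepsilon\le1.$$

We can therefore choose a unit vector $u_2$ with coordinates $a/\|p\|$ and $b$ along the orthonormal vectors $p/\|p\|$ and $e_3$, placing its remaining length on the third perpendicular axis. The selected candidate is $u_1=e_1$.

**The history.** Query $e_1$ and $e_2$, and consider the responses produced by $p$. This history is anchored, and its fiber is $\{p+ze_3:z\in\mathbb R\}$. For every $g=p+ze_3$,

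$$[\langle g,u_2\rangle]_+^2\le(a+bz)^2\le2a^2+2b^2z^2=\theta+\varepsilon\|g\|^2 .$$

Since $\langle g,u_1\rangle=\sqrt\theta$, this is (2). The selector outputs $u_1$ on these responses. On any other responses it queries $e_3$, learns the gradient, and outputs a best candidate. It is therefore globally valid.

**The gap.** The unit vectors $g_\pm=p\pm\sqrt r\,e_3$ lie in $\mathcal F_{H,\theta}$. The choice of $r$ gives $2a^2=\theta+\varepsilon-\varepsilon r\ge\varepsilon r=2b^2r$, so both inner products $\langle g_\pm,u_2\rangle=a\pm b\sqrt r$ are nonnegative. Hence

$$\kappa_2(g_+)-\kappa_2(g_-)=4ab\sqrt r=2\sqrt{\varepsilon r\,(\theta+\varepsilon-\varepsilon r)}. \tag{8}$$

If $\theta\le\tau_\varepsilon$, then $\varepsilon r=(\theta+\varepsilon)/2$ and (8) equals $\theta+\varepsilon$. If $\theta\ge\tau_\varepsilon$, then $r=1-\theta$ and (8) equals $2\sqrt{\varepsilon(1+\varepsilon)\theta(1-\theta)}$.

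Finally, for $\varepsilon=0$, take $u_1=e_1$ and $u_2=-e_1$, and fully measure the gradient $\sqrt\theta\,e_1+\sqrt{1-\theta}\,e_2$. This history certifies $u_1$ and has a one-point slice, so the value zero is attained. Theorem 2 is proved. $\square$

### A.3 The bounded certificate

We prove Corollary 4. Scale so that $N=1$. If $\theta=1$, the slice is $\{u_k\}$ and its diameter is zero. Otherwise, Appendix A.1 uses (2) only at $g_t$. For $\theta\le\tau_\varepsilon$, it takes $t=1$, and $g_1=g$ has norm one. For $\theta>\tau_\varepsilon$, it takes $t=t_*$, and

$$\|g_{t_*}\|^2\le\theta+t_*^2(1-\theta)=\theta+\frac{(1+\varepsilon)\theta}{\varepsilon}=\frac{\theta}{\tau_\varepsilon}.$$

In both cases the test vector lies in the region where (2) is assumed. $\square$
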